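\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\MM{\mathcal{M}}
\def\RR{\mathbb{R}}
\def\sgn{{\rm sgn}}
\def\sd{{\rm sd}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\vt{\vartheta}

\begin{document}
\title{On the Exact Price of Misspecification in Singular Estimation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal is observed in white Gaussian noise of small level $\eps$. The
statistician uses a singular model, on which a bounded real parameter can be
estimated uniformly with a rate $\eps^\gamma$, $\gamma>1$. The true signal is
an arbitrary square integrable function at an unknown distance $d$ from the
model. The maximum likelihood estimator may then converge more slowly than
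$\eps$, or fail to converge to a constant. We show that the parameter always
extends to a functional of all signals, in general different from the
Kullback--Leibler minimizer, which one estimator recovers with error
$O(\eps d^{\gamma-1}+\eps^\gamma)$. Confidence intervals of this order of length
are valid for every signal. For compact models of finite metric dimension we
find the exact minimax constant in front of $\eps d^{\gamma-1}$. It is given by
a shortest path problem, which we solve for $\gamma=2$. In the change-point
model with jump $\delta$ the constant is $4/\delta^2$. The result on the rate
also holds for independent identically distributed observations.
\end{abstract}

\section{Introduction}

Suppose that a deterministic signal is observed in white Gaussian noise of
known level $\eps\in(0,1]$,
\begin{equation}
\label{obs}
\dd X_t=S(t)\,\dd t+\eps\,\dd W_t,\qquad X_0=0,\quad 0\le t\le T,
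\end{equation}
and that the statistician describes it by a family $M(\vt,\cdot)$. When the
family is smooth in $\vt$, the maximum likelihood estimator (MLE) has the rate
$\eps$. Under the usual nondegeneracy conditions it keeps this rate if the
family does not contain $S$, and it then estimates the minimizer of the
Kullback--Leibler distance \cite{Wh82}, \cite{CKT18}. When the family is singular,
the rate is better. It is $\eps^2$ for a jump and $\eps^{2/(2\kappa+1)}$ for a cusp
$|t-\vt|^\kappa$, $0<\kappa<1/2$; see \cite{IH81}, \cite{CDK18}.

This advantage is fragile. Chernoyarov, Kutoyants and Trifonov \cite{CKT18}
proved that the pseudo-MLE of a change-point model has only the rate
$\eps^{2/3}$ when the true signal is smooth, and they stressed that a physical
signal never has an exact jump. For cusps the rate falls to
$\eps^{2/(3-2\kappa)}$ \cite{CDK18}. It is noted in \cite{CKT18} that a
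trajectory fitting estimator converges, to a limit of its own, with the rate
$\eps$. That estimator, however, gains nothing when the model is right. The
question behind these results is how accurate {\it any} estimator can be when
it relies on a singular model which may be wrong.

We answer this question without assumptions on the true signal. A model is a
set $\MM\subset L_2=L_2(0,T)$ together with a parameter $\vt:\MM\to\RR$. The
degree of misspecification is
\[
d(S)=\inf_{M\in\MM}\|S-M\|.
\]
An {\it extension} of the parameter is a functional $\vt^*$ on $L_2$ which
equals $\vt$ on $\MM$. The Kullback--Leibler minimizer is one extension among
many. We optimize over the extension as well as over the estimator.

Theorem \ref{T1} concerns every model on which $\vt$ is bounded and uniformly
estimable with a rate $\eps^\gamma$, $\gamma>1$. It provides an extension, not
depending on $\eps$, and an estimator such that
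\begin{equation}
\label{main}
\left(\Ex_S|\vt^*_\eps-\vt^*(S)|^2\right)^{1/2}\le
\Lambda'\,\eps\,d(S)^{\gamma-1}+C\eps^\gamma
\quad\mbox{for all }S\in L_2,\ \eps\in(0,1],
\end{equation}
with some constants $\Lambda'$ and $C$. Thus the fast rate is kept on the model,
and the rate is never worse than $\eps$. The estimator is asymptotically normal,
possibly with zero variance, at every signal. It comes with confidence
intervals which are valid for all signals and whose length adapts to $d(S)$.

Theorem \ref{T2} is the main result. For compact models of finite metric
dimension it shows that the infimum of the constants $\Lambda'$ attainable in
\eqref{main} is the smallest $\Lambda$ for which
\begin{equation}
\label{Lam}
|\vt(M)-\vt(M')|\le\Lambda\int_\Gamma d(x)^{\gamma-1}\,\|\dd x\|
\end{equation}
for all $M,M'\in\MM$ and all polygonal lines $\Gamma\subset L_2$ joining them.
The lower bound concerns the variance, so no other choice of target can evade
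it. For $\gamma=2$, the case of discontinuous signals,
\[
\Lambda=4\sup_{M\ne M'}\frac{|\vt(M)-\vt(M')|}{\|M-M'\|^2}.
\]

Let us recall the closest earlier work. The rate $\eps^{2/3}$ is an instance of
cube root asymptotics \cite{KP90}. For step functions fitted to a regression it
was found in \cite{BY02} and \cite{BM07}. Banerjee and McKeague \cite{BM07} point
out that change-point confidence intervals break down under misspecification,
unlike the sandwich intervals of smooth models. Song, Banerjee and Kosorok
\cite{SBK16} describe the least squares estimator along sequences of smooth
curves approaching a step. Confidence sets for exact or approximate
projections on general models are built in \cite{PBW23}. In these papers the
target is a projection. Minimizing the largest variance over a neighbourhood of
the model is Huber's problem \cite{Hu64}, and the variance of minimum distance
estimators is known to be unstable in some cases \cite{DL88}. Choosing an
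estimand which is defined outside the model and is convenient to estimate is
advocated in \cite{VD22}. We do not know of a published bound of the form
\eqref{main} for general singular models, nor of an exact constant.

The proofs borrow several ideas. We glue approximations over scales as in
Whitney's extension theorem \cite{W34}, and we use the theorems of McShane
\cite{M34} and Kirszbraun \cite{K34}. A statistical use of Lipschitz extension,
for privacy, can be found in \cite{BCSZ18}. Our recursion combines averaging
over noisier data, as in subagging \cite{BY02}, with iterated clipping
\cite{KHJ21} and with a smooth form of Lepski's stopping rule \cite{L90}.

\section{Auxiliary results}

We write $\Pb_{S,\sigma}$ and $\Ex_{S,\sigma}$ for the probability and
expectation under \eqref{obs} with noise level $\sigma$, and we omit $\sigma$
when $\sigma=\eps$. The standard deviation under $\Pb_S$ is $\sd_S$. The norm
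and the inner product of $L_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$,
and $W(h)=\int_0^Th(t)\,\dd W_t$.

We use two facts about Gaussian measures \cite{B98}. First, suppose that a
measurable functional $f(W)$ changes by at most $\ell\|h\|$ when
$\int_0^\cdot h$ is added to $W$. Then $f-\Ex f$, as well as $f$ minus its
median, exceeds $u>0$ with probability at most $e^{-u^2/(2\ell^2)}$. Second, let
$W'$ be an independent Wiener process and $0<r<1$. The operator
$f\mapsto\Ex[f(rW+\sqrt{1-r^2}\,W')\mid W]$ multiplies the $i$-th Wiener chaos
by $r^i$ (Mehler's formula).

The first lemma says that expectations at a higher noise level are easy to
estimate.

\begin{lemma}
\label{L1}
Let $k$ be a measurable functional with $|k|\le1$ and let
$m(S)=\Ex_{S,\sigma}k(X)$. Then $m$ is smooth on $L_2$ and
$\|\nabla m\|\le1/\sigma$. If $\sigma\ge2\eps$, the statistic
$\hat m=\Ex[k(X+\sqrt{\sigma^2-\eps^2}\,W')\mid X]$ satisfies
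\begin{align}
\label{dev}
&\Pb_S\left(|\hat m-m(S)|>2u\eps/\sigma\right)\le2e^{-u^2},\qquad u>0,\\
\label{lin}
&\Ex_S\left|\hat m-m(S)-\eps W(\nabla m(S))\right|^2\le(\eps/\sigma)^4.
\end{align}
\end{lemma}
{\bf Proof.} By the Cameron--Martin formula $m$ is smooth and
$\langle\nabla m(S),h\rangle=\sigma^{-1}\Ex_{S,\sigma}[k(X)W(h)]$. The same
formula shows that $\hat m$, as a functional of $W$, has the Lipschitz constant
$\eps/\sqrt{\sigma^2-\eps^2}\le\sqrt2\,\eps/\sigma$. Its mean is $m(S)$, and
\eqref{dev} follows. The first chaos of $k(\int_0^\cdot S+\sigma W)$ is
$\sigma W(\nabla m(S))$, so Mehler's formula with $r=\eps/\sigma$ gives
\eqref{lin}. $\square$

All our lower bounds come from the next lemma.

\begin{lemma}
\label{L2}
Let an estimator $\bar\vt$ have a finite second moment at every point of a
polygonal line $\Gamma$ from $S_0$ to $S_1$. Then
\[
\left|\Ex_{S_1}\bar\vt-\Ex_{S_0}\bar\vt\right|\le
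\frac1\eps\int_\Gamma\sd_S(\bar\vt)\,\|\dd S\|.
\]
\end{lemma}
{\bf Proof.} On a segment parametrized by its length, the measures $\Pb_S$ form
an exponential family with Fisher information $\eps^{-2}$. Hence $\Ex_S\bar\vt$
is continuous on the segment and differentiable inside it. By the
Cram\'er--Rao inequality its derivative is at most $\sd_S(\bar\vt)/\eps$ in
absolute value. $\square$

\section{Main results}

From now on the true signal $S$ is any element of $L_2$.

\subsection{Discontinuous versus arbitrary}

We begin with an example in which the best variance is attained by an explicit
estimator.

{\bf Example 1.} Take the model $M(\vt,t)=\sgn(t-\vt)$, $\vt\in[0,T]$, as in the
first example of \cite{CKT18}. Let $\tau_\eps(y)$ be the smallest minimizer of
$X_t-yt$ on $[0,T]$. This is the pseudo-MLE for the model $y+\sgn(t-\vt)$, and
$\tau_\eps(0)$ is the usual pseudo-MLE.

Fix $\vt_1<\vt_2$. For $|u|\le1$ let $S_u$ equal $-1$ before $\vt_1$, $u$ between
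$\vt_1$ and $\vt_2$, and $1$ after $\vt_2$. These signals form the segment between
two points of the model, and $d(S_u)=(1-|u|)\sqrt{\vt_2-\vt_1}$. The
Kullback--Leibler minimizer jumps from $\vt_2$ to $\vt_1$ as $u$ crosses zero. At
$u=0$ the pseudo-MLE converges to the point of minimum of $W$ on
$[\vt_1,\vt_2]$, so its variance does not tend to zero. On the other hand,
\[
\int d(S_u)\,\|\dd S_u\|=\vt_2-\vt_1.
\]
By Lemma \ref{L2}, an estimator which is asymptotically unbiased on the model
cannot have $\sd_S\le\eps(c\,d(S)+o(1))$ uniformly on this segment with $c<1$.

The constant $c=1$ is attained by an average of pseudo-MLEs,
\[
\vt^\circ_\eps=\int_{-1}^1(1-|y|)\,\tau_\eps(y)\,\dd y.
\]
Let $\tau(y)$ and $\vt^\circ(S)$ be the same quantities computed from
$\int_0^tS$ in place of $X_t$. Let $\bar S$ be the projection of $S$ on the cone
of nondecreasing functions, that is, the derivative of the greatest convex
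minorant of $\int_0^tS$.

\begin{proposition}
\label{P1}
For every $S\in L_2$, with convergence of all moments,
\[
\frac{\vt^\circ_\eps-\vt^\circ(S)}{\eps}\Longrightarrow{\cal N}(0,V(S)),\qquad
V(S)=\int_0^T(1-|\bar S(t)|)_+^2\,\dd t\le d(S)^2.
\]
If $S=M(\vt,\cdot)$, then $\vt^\circ(S)=\vt$ and
$\Ex_S|\vt^\circ_\eps-\vt|\le\eps^2(T+4\ln(1/\eps))$.
\end{proposition}
{\bf Proof.} The function $H_\eps(y)=\min_t(X_t-yt)$ is concave with derivative
$-\tau_\eps(y)$ almost everywhere. Therefore
$\vt^\circ_\eps=-\int_{-1}^1\sgn(y)H_\eps(y)\,\dd y$, and the same holds for
$\eps=0$. We have $|H_\eps-H_0|\le\eps\max|W|$. Moreover,
$(H_\eps(y)-H_0(y))/\eps\to W_{\tau(y)}$ whenever the noiseless minimizer is
unique, which is the case for all but countably many $y$. For such $y$ the sets
$\{t<\tau(y)\}$ and $\{\bar S(t)<y\}$ coincide up to a null set. By dominated
convergence the normalized error tends, almost surely and in every $L_p$, to
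\[
-\int_{-1}^1\sgn(y)W_{\tau(y)}\,\dd y=-\int_0^T(1-|\bar S(t)|)_+\,\dd W_t.
\]
Every $M\in\MM$ takes the values $\pm1$ and belongs to the cone. Hence
$V(S)\le\|\bar S-M\|^2\le\|S-M\|^2$.

On the model $\tau(y)=\vt$ for $|y|<1$, and $u=\tau_\eps(y)-\vt$ satisfies
$(1-|y|)|u|+\eps(W_{\vt+u}-W_\vt)\le0$. The last zero of $\mu u+W_u$, $u\ge0$, has
mean $\mu^{-2}$. Thus
$\Ex_S|\tau_\eps(y)-\vt|\le\min(T,2\eps^2(1-|y|)^{-2})$, and it remains to
integrate in $y$. $\square$

For the signal $S(t)=t-\vt_0$ of \cite{CKT18}, with $1\le\vt_0\le T-1$, we get
$\vt^\circ(S)=\vt_0$ and $V(S)=2/3$. So the true value is estimated with the rate
$\eps$ instead of $\eps^{2/3}$. That smooth functionals of isotonic estimators
have the parametric rate is a familiar fact; see \cite{J14} for the misspecified
case. The point here is that the triangular weight is optimal.

The proposition treats each signal separately, and its bound on the model
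contains a logarithm. The general results below have neither defect.

\subsection{Singular versus arbitrary: the rate}

{\it Conditions ${\cal S}$.} {\it There are $\gamma>1$ and $A_0>0$ such that}
\begin{enumerate}
\item {\it $|\vt(M)|\le A_0$ for all $M\in\MM$;}
\item {\it for every $\sigma\in(0,1]$ there is an estimator $\bar\vt_\sigma$ with}
\[
\sup_{M\in\MM}\Pb_{M,\sigma}\left(|\bar\vt_\sigma-\vt(M)|>A_0\sigma^\gamma\right)\le1/4.
\]
\end{enumerate}
Nothing else is required of the model. In particular it may be nonparametric.

\begin{theorem}
\label{T1}
Let the conditions ${\cal S}$ hold. Then there exist an extension $\vt^*$,
numbers $D=D(S)\in[0,1]$ and functions $I_S\in L_2$, none of which depends on
$\eps$, and statistics $\vt^*_\eps$, $D_\eps$, with the following properties
for all $S\in L_2$, $\eps\in(0,1]$ and $x\ge1$.
\begin{enumerate}
\item[(i)] $|\vt^*(S)-\vt(M)|\le C\|S-M\|^\gamma$ for all $M\in\MM$. Moreover,
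$D\le Cd(S)$ and $\|I_S\|\le CD^{\gamma-1}$.
\item[(ii)] With $\Pb_S$-probability at least $1-e^{-x^2}$,
\[
|\vt^*_\eps-\vt^*(S)|\le Cx\eps\,(x\eps+D)^{\gamma-1},\qquad
\frac1C\le\frac{x\eps+D_\eps}{x\eps+D}\le C.
\]
\item[(iii)]
$\left(\Ex_S|\vt^*_\eps-\vt^*(S)-\eps W(I_S)|^2\right)^{1/2}\le C\eps^2(\eps+D)^{\gamma-2}$.
\end{enumerate}
The constant $C$ depends only on $\gamma$ and $A_0$.
\end{theorem}

Integration of (ii) gives \eqref{main}. The right side of (iii) is $o(\eps)$
uniformly in $S$, so
$\eps^{-1}(\vt^*_\eps-\vt^*(S))\Rightarrow{\cal N}(0,\|I_S\|^2)$. By (ii), the
interval
\[
\vt^*_\eps\pm C^{\gamma}x\eps\,(x\eps+D_\eps)^{\gamma-1}
\]
covers $\vt^*(S)$ with probability at least $1-e^{-x^2}$ for every signal. On
the same event its length is $O(x\eps(x\eps+d(S))^{\gamma-1})$. The distance
$d(S)$ itself is never estimated. The number $D$ measures only the part of the
misspecification which disturbs the given estimators.

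{\bf Proof.} Put $\sigma_j=4^{-j}$ for $j\ge0$, and $B=4^\gamma$,
$\alpha=1/(14B)$. The construction starts from statistics $Y_j$ and constants
$A\ge\sup|\vt|$, $\lambda>0$, such that
\begin{equation}
\label{base}
\Pb_{S,\sigma_j}\left(|Y_j-\vt(M)|>A\sigma_j^\gamma\right)\le\alpha
\quad\mbox{if }M\in\MM,\ \lambda\|S-M\|\le\sigma_j.
\end{equation}
To obtain them, set $\bar\vt_\sigma=0$ for $\sigma>1$ and take an odd $k$ with
$e^{-k/8}\le\alpha/2$. Let $W^1,\dots,W^k$ be auxiliary Wiener processes with
average $\bar W$. Under $\Pb_{S,\sigma_j}$ the processes
$X+\sqrt k\,\sigma_j(W^i-\bar W)$ are independent observations of $S$ with noise
level $\sqrt k\,\sigma_j$. Let $Y_j$ be the median of the $k$ corresponding
estimates. By Hoeffding's inequality its error on the model exceeds
$A_0k^{\gamma/2}\sigma_j^\gamma$ with probability at most $\alpha/2$. The total
variation distance between $\Pb_{S,\sigma}$ and $\Pb_{M,\sigma}$ is at most
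$\|S-M\|/(2\sigma)$. Thus \eqref{base} holds with $A=A_0k^{\gamma/2}$ and
$\lambda=1/\alpha$. Below, the auxiliary randomness is always averaged out.

The rest of the proof uses only \eqref{base}. It involves an integer $N\ge0$,
which may be taken equal to $0$ here and will be large in the next subsection.
Constants denoted by $C$ or $C_i$ in this proof depend only on $\gamma,A,\lambda,N$.

Fix a nonincreasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1]$ and
to $0$ on $[2,\infty)$. Put
\[
\psi(z)=\int_0^z\chi(|u|)\,\dd u,\qquad\omega(z)=1-\chi(2|z|),\qquad
\phi(q)=1-\chi(q/\alpha).
\]
Note that $\psi(z)=z$ for $|z|\le1$, $|\psi|\le2$ and $0\le1-\psi'\le\omega\le1$.
Let $r_j=A\sigma_j^\gamma$ and $R_j=6Br_j$, and let $\mu_j$ be the law of $Y_j$
under $\Pb_{S,\sigma_j}$. Starting from $t_0=v_0=0$, define
\begin{equation}
\label{rec}
\begin{aligned}
q_j&=\int\omega\Big(\frac{y-t_j}{R_j}\Big)\mu_j(\dd y),&
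v_{j+1}&=2v_j+\phi(q_j),\\
p_j&=\int\psi\Big(\frac{y-t_j}{R_j}\Big)\mu_j(\dd y),&\qquad
t_{j+1}&=t_j+\chi(2^{-N}v_{j+1})\,R_j\,p_j.
\end{aligned}
\end{equation}
The value $t_j$ follows the estimates as the noise level decreases. The counter
$v_j$ starts to grow when they cease to concentrate near $t_j$, and it then
stops the recursion. Since $|t_{j+1}-t_j|\le2R_j$, we can define
\[
\vt^*(S)=\lim_{j\to\infty}t_j,\qquad J=\inf\{j:v_{j+1}\ge1\},\qquad D=\sigma_J,
\]
with $D=0$ if $J=\infty$. We also put $J^*=J+N+2$.

Let $n_\eps$ be the number of indices $j$ with $\sigma_j\ge2\eps$. For $j<n_\eps$
let $\hat\mu_j$ be the conditional law of $Y_j(X+\sqrt{\sigma_j^2-\eps^2}\,W')$
given $X$. Define $\hat t_j,\hat v_j$ by \eqref{rec} with $\hat\mu_j$ in place of
$\mu_j$. For $j\ge n_\eps$ put $\hat t_{j+1}=\hat t_j$ and
$\hat v_{j+1}=2\hat v_j$. The statistics of the theorem are
\[
\vt^*_\eps=\hat t_{n_\eps},\qquad D_\eps=\sigma_{\hat J},\qquad
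\hat J=\inf\{j:\hat v_{j+1}\ge1\}.
\]

\begin{lemma}
\label{L3}
Let $M\in\MM$, and let $l\le\infty$ be the number of indices $j$ with
$\sigma_j\ge\lambda\|S-M\|$. Then $q_j\le\alpha$ for $j<l$. For finite $j\le l$
we have $v_j=0$ and $|t_j-\vt(M)|\le2Br_j$.
\end{lemma}
{\bf Proof.} The last two relations hold for $j=0$. Suppose they hold for some
$j<l$. If $|y-\vt(M)|\le r_j$, then $|y-t_j|\le R_j/2$. For such $y$ the function
$\omega$ in \eqref{rec} vanishes, and $t_j+R_j\psi((y-t_j)/R_j)=y$. By
\eqref{base} the other $y$ have $\mu_j$-measure at most $\alpha$. Hence
$q_j\le\alpha$, $v_{j+1}=0$ and
\[
|t_{j+1}-\vt(M)|\le r_j+\alpha(2Br_j+2R_j)=2r_j=2Br_{j+1}.\qquad\square
\]

For $S=M$ the lemma gives $\vt^*(M)=\vt(M)$ and $D=0$. Otherwise it gives
$D\le\sigma_l<\lambda\|S-M\|$ and $|\vt^*(S)-\vt(M)|\le C\sigma_l^\gamma$. This
proves the first two assertions of (i), the second in the form $D\le\lambda d(S)$.

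Next we compare the two recursions. Put $z_j=(t_j/R_j,v_j)$ and
\[
K_j(a)=\int\big(\omega(y/R_j-a),\,\psi(y/R_j-a)\big)\,\mu_j(\dd y),
\]
and define $\hat z_j$, $\hat K_j$ in the same way. Then
$z_{j+1}=G(z_j,K_j(t_j/R_j))$, where
\[
G\big((a,v),(q,p)\big)=\Big(B\big[a+\chi(2^{-N}(2v+\phi(q)))\,p\big],\ 2v+\phi(q)\Big).
\]
Let $\mathbb A_j$ be the Jacobian matrix of $(a,v)\mapsto G((a,v),K_j(a))$ at $z_j$.
Let $\mathbb B_j$ be the Jacobian matrix of $G$ in $(q,p)$ at $(z_j,(q_j,p_j))$.
For $i<j$ put $\mathbb C_{ji}=\mathbb A_{j-1}\cdots\mathbb A_{i+1}\mathbb B_i$.
These matrices are not random. The random input consists of the vectors
\[
\Delta_j=(\hat K_j-K_j)(t_j/R_j),\qquad\Delta'_j=(\hat K'_j-K'_j)(t_j/R_j).
\]

\begin{lemma}
\label{L4}
We have $|\mathbb C_{ji}|\le C2^{j-i}$ for $i<j\le J^*$. Further, there is a
constant $\zeta_0\in(0,1]$ with the following property. If
$l\le\min(J^*,n_\eps)$, $\zeta\le\zeta_0$ and
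\begin{equation}
\label{small}
|\Delta_i|+|\Delta'_i|\le\zeta\,3^{i-l}\quad\mbox{for all }i<l,
\end{equation}
then
\[
\max_{j\le l}|\hat z_j-z_j|\le\min(C\zeta,1/2),\qquad
\Big|\hat z_l-z_l-\sum_{i<l}\mathbb C_{li}\Delta_i\Big|\le C\zeta^2.
\]
\end{lemma}
{\bf Proof.} The first and second derivatives of $K_j$ and $\hat K_j$, and those
of $G$ for $|p|\le2$, are bounded by a constant. If $j<J$, then $v_{j+1}<1$.
Hence the factor $\chi$ in $G$ is locally equal to $1$, and $q_j<2\alpha$. For
such $j$,
\[
\mathbb A_j=\begin{pmatrix}a_j&0\\c_j&2\end{pmatrix},\qquad
0\le a_j=B\int\Big[1-\psi'\Big(\frac{y-t_j}{R_j}\Big)\Big]\mu_j(\dd y)\le Bq_j\le1,
\]
with $|c_j|\le C_0$. This matrix has norm at most $2$ with respect to the norm
$C_0|a|+|v|$. Only $N+2$ indices satisfy $J\le j<J^*$. Therefore
$|\mathbb A_{j-1}\cdots\mathbb A_{i+1}|\le C2^{j-i}$ for $i<j\le J^*$, and the first
claim follows.

Let $e_j=\hat z_j-z_j$ and $\zeta(j)=\zeta3^{j-l}$. Taylor's formula gives
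\[
e_{j+1}=\mathbb A_je_j+\mathbb B_j\Delta_j+O(|e_j|^2+|\Delta_j|^2+|\Delta'_j|^2).
\]
Since $e_0=0$, we obtain for $j\le l$
\begin{equation}
\label{voc}
\Big|e_j-\sum_{i<j}\mathbb C_{ji}\Delta_i\Big|\le
C\sum_{i<j}2^{j-i}\left(|e_i|^2+\zeta(i)^2\right).
\end{equation}
In particular $|e_j|\le C_1\sum_{i<j}2^{j-i}(\zeta(i)+|e_i|^2)$, where $C_1\ge1$.
Take $\zeta_0=(4C_1)^{-2}$. If $|e_i|\le4C_1\zeta(i)$ for all $i<j$, then
$|e_i|^2\le\zeta(i)$, and so
$|e_j|\le2C_1\zeta(j)\sum_{m\ge1}(2/3)^m=4C_1\zeta(j)$. By induction this bound
holds for all $j\le l$. Inserting it in \eqref{voc} finishes the proof. $\square$

Apply \eqref{dev} to the four coordinates of $\Delta_i,\Delta'_i$ with
$u=2x(4/3)^{l-i}$, and sum over $i<l$. We find a constant $C_2\ge2$ such that,
for every $l\le n_\eps$ and $x\ge1$,
\begin{equation}
\label{event}
\Pb_S\left(\eqref{small}\mbox{ holds with }\zeta=C_2x\eps/\sigma_l\right)\ge1-e^{-x^2}.
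\end{equation}

{\it Proof of (ii).} Let $l_x$ be the largest $l\ge0$ with
$C_2x\eps/\sigma_l\le\zeta_0$, and let $l_x=0$ if there is none. Then
$l_x\le n_\eps$ and $\sigma_{l_x}\le Cx\eps$. Put $l=\min(l_x,J^*)$. On the event
in \eqref{event} the conclusions of Lemma \ref{L4} hold (trivially so if $l=0$).

Suppose that $l=J^*$. Then $v_{J+1}\ge1$ and $\hat v_{J+1}\ge1/2$. Both counters at
least double at each step, so they are at least $2^{N+1}$ from the index $J^*+1$
on. Thus $\vt^*(S)=t_l$ and $\vt^*_\eps=\hat t_l$, and the error is at most
$CR_l\,x\eps/\sigma_l\le Cx\eps D^{\gamma-1}$. If instead $l=l_x<J^*$, the error is
at most
\[
|\hat t_l-t_l|+4\sum_{j\ge l}R_j\le CR_l\le C(x\eps)^\gamma.
\]

Now let $m=\min(J,l)$. If $m\ge1$, then $v_m<1$, hence $v_{m-1}<1/2$ and
$\hat v_{m-1}<1$. So in every case $\hat J\ge m-1$, and
$D_\eps\le4\sigma_m\le C(D+x\eps)$. Conversely, if $J<l$, then $\hat v_{J+2}\ge1$
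and $D\le4D_\eps$. If $J\ge l$, then $l=l_x$ and $D\le Cx\eps$. This proves (ii).

{\it The function $I_S$.} Let $h_i$ be the pair of gradients of $K_i(a)$ with
respect to $S$, at the fixed point $a=t_i/R_i$. By Lemma \ref{L1},
$\|h_i\|\le C4^i$. The chain rule gives
\begin{equation}
\label{grad}
\nabla z_l=\sum_{i<l}\mathbb C_{li}h_i.
\end{equation}
By Lemma \ref{L4}, $\|\nabla t_l\|\le CR_l4^l\le C\sigma_l^{\gamma-1}$ for $l\le J^*$.
For $l\ge J^*$ the gradient $\nabla t_l$ no longer changes. Hence
$I_S=\lim_l\nabla t_l$ exists, it vanishes if $J=\infty$, and
$\|I_S\|\le CD^{\gamma-1}$. This completes (i).

{\it Proof of (iii).} If $J^*>l_1$, then $D\le C\eps$, and (iii) follows from (i)
and (ii). Let $l=J^*\le l_1$, so that $\eps\le D$. Denote by $\xi$ the first
coordinate of $R_l\sum_{i<l}\mathbb C_{li}\Delta_i$. By \eqref{lin} and \eqref{grad},
\[
\left(\Ex_S|\xi-\eps W(I_S)|^2\right)^{1/2}\le
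CR_l\sum_{i<l}2^{l-i}(\eps4^i)^2\le C\eps^2D^{\gamma-2}.
\]
It remains to bound $Q=\vt^*_\eps-\vt^*(S)-\xi$. If $l\le l_x$, then Lemma
\ref{L4} gives $|Q|\le Cx^2\eps^2D^{\gamma-2}$ on the event in \eqref{event}. If
$l>l_x$, then $D\le Cx\eps$. In this case (ii) and \eqref{event} show that, with
probability at least $1-2e^{-x^2}$,
\[
|Q|\le C(x\eps)^\gamma+Cx\eps D^{\gamma-1}\le C(x\eps)^{\gamma+2}D^{-2}
\le Cx^{\gamma+2}\eps^2D^{\gamma-2}.
\]
So the last bound holds with this probability for every $x\ge1$. Integration
in $x$ proves (iii). $\square$

{\bf Remark 1.} The order in \eqref{main} cannot be improved in general. Take
$M,M'\in\MM$ with $\|M-M'\|\le2r$. Suppose that some estimator of some extension
has root mean square error at most ${\cal R}$ on $\{d(S)\le r\}$. Lemma \ref{L2}
on the segment from $M$ to $M'$ gives
$|\vt(M)-\vt(M')|\le2{\cal R}(1+r/\eps)$. In the change-point and cusp models,
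for all small $r$, the left side can be made at least $cr^\gamma$. Then
${\cal R}\ge c\,\eps r^{\gamma-1}/4$ whenever $\eps\le r$.

\subsection{Singular versus arbitrary: the exact constant}

{\it Conditions ${\cal F}$.}
\begin{enumerate}
\item {\it The set $\MM$ is compact and has finite metric dimension: there are
$K_0,\nu$ such that, for $0<r\le R$, an $r$-separated subset of $\MM$ has at most
$K_0(R/r)^\nu$ points in any ball of radius $R$.}
\item {\it For some $\gamma>1$,}
\[
L=\sup_{M\ne M'}\frac{|\vt(M)-\vt(M')|}{\|M-M'\|^\gamma}<\infty.
\]
\end{enumerate}
For example, let a family $M(\theta,\cdot)$ be indexed by a compact subset of
$\RR^k$, and let $\|M(\theta,\cdot)-M(\theta',\cdot)\|$ lie between two positive
multiples of $|\theta-\theta'|^{1/\gamma}$. Then the conditions hold for every
coordinate of $\theta$. This covers jumps ($\gamma=2$) and cusps
($\gamma=2/(2\kappa+1)$). The second condition is also a consequence of
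${\cal S}$, by Theorem \ref{T1}(i).

Let $\varrho(x,x')$ be the infimum of $\int_\Gamma d(y)^{\gamma-1}\|\dd y\|$ over
the polygonal lines from $x$ to $x'$. The number $\Lambda$ defined by \eqref{Lam}
is the Lipschitz constant of $\vt$ with respect to $\varrho$.

\begin{proposition}
\label{P2}
Under the conditions ${\cal F}$,
\[
\gamma2^{\gamma-1}L\le\Lambda\le
\Big(\frac{\gamma}{\gamma-1}\Big)^{\gamma-1}\gamma2^{\gamma-1}L.
\]
If $\gamma=2$, then $\Lambda=4L$.
\end{proposition}
For finite sets the last assertion is a dual form of the theorem of Chu, Miller
and Sheehy \cite{CMS20} on the nearest neighbour metric. It is also related to
the extension theorem of Wells \cite{We73}. We give a short direct argument.

{\bf Proof.} The straight segment shows that
$\varrho(M,M')\le\gamma^{-1}2^{1-\gamma}\|M-M'\|^\gamma$, which is the lower bound.

Take a polygonal line $\Gamma$ from $M$ to $M'$ and $s>0$. Parametrize it as
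$x(t)$, $0\le t\le T_0$, with the speed $a(t)=d(x(t))+s$. For $t<0$ put $x(t)=M$,
for $t>T_0$ put $x(t)=M'$, and put $a(t)=0$ in both cases. Then
$\int a^\gamma\,\dd t=\int_\Gamma(d(x)+s)^{\gamma-1}\|\dd x\|$. Choose a step function
$m(t)\in\MM$ such that $c=m-x$ satisfies $\|c(t)\|\le a(t)$. For every $u>0$,
\begin{align*}
u\,|\vt(M')-\vt(M)|&=\Big|\int_\RR\big[\vt(m(t+u))-\vt(m(t))\big]\dd t\Big|\le L\,\Psi(u),\\
\Psi(u)&=\int_\RR\Big\|c(t+u)-c(t)+\int_0^u\dot x(t+r)\,\dd r\Big\|^\gamma\dd t.
\end{align*}
By Minkowski's inequality $\Psi(u)\le(2+u)^\gamma\int a^\gamma\,\dd t$. We get the
upper bound by taking $u=2/(\gamma-1)$ and letting $s\to0$.

For $\gamma=2$ we integrate instead against $e^{-u}\dd u$. Let $f_1$ and $f_2$ be
the unitary Fourier transforms of $c$ and $\dot x$. Since
$\int_0^\infty e^{-u}|e^{iyu}-1|^2\dd u=2y^2/(1+y^2)$, Plancherel's identity and the
Cauchy--Schwarz inequality give
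\begin{align*}
\int_0^\infty e^{-u}\Psi(u)\,\dd u
&=\int_\RR\frac{2y^2}{1+y^2}\Big\|f_1(y)+\frac{f_2(y)}{iy}\Big\|^2\dd y\\
&\le2\int_\RR\left(\|f_1\|^2+\|f_2\|^2\right)\dd y\le4\int a^2\,\dd t.
\end{align*}
As $\int_0^\infty ue^{-u}\dd u=1$, we conclude that $\Lambda\le4L$. $\square$

\begin{theorem}
\label{T2}
Let the conditions ${\cal F}$ hold.
\begin{enumerate}
\item[(a)] For every $\Lambda'>\Lambda$ there are an extension $\vt^*$, not
depending on $\eps$, an estimator $\vt^*_\eps$ and a constant $C$ for which
\eqref{main} holds. They also have the properties (i)--(iii) of Theorem
\ref{T1}, with a constant depending on the model and on $\Lambda'$.
\item[(b)] Let $\bar\vt_\eps$ be any estimators such that, as $\eps\to0$,
$\Ex_M\bar\vt_\eps\to\vt(M)$ for all $M\in\MM$, and
\[
\sd_S(\bar\vt_\eps)\le\eps\left(\Lambda'd(S)^{\gamma-1}+o(1)\right)
\]
uniformly on every segment in $L_2$. Then $\Lambda'\ge\Lambda$. In particular,
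\eqref{main} is impossible with $\Lambda'<\Lambda$, even if the extension is
allowed to depend on $\eps$.
\end{enumerate}
\end{theorem}
{\bf Proof.} For (b), apply Lemma \ref{L2} to a polygonal line joining two points
of the model and let $\eps\to0$. We obtain \eqref{Lam} with $\Lambda'$ in place of
$\Lambda$.

For (a) we run the recursion \eqref{rec} with special statistics $Y_j$, whose
gradients have almost the best constant. Fix $\eta\in(0,1/2)$. The first step is
an estimator of the signal which is accurate on the model and almost
nonexpansive.

\begin{lemma}
\label{L5}
There is a constant $K$ with the following property. For every $\sigma>0$ there
are a finite-dimensional subspace $E\subset L_2$ and a map $\Pi:E\to E$ with
Lipschitz constant $(1-\eta)^{-1}$ such that, for all $S\in L_2$ and $M\in\MM$,
under $\Pb_{S,\sigma}$,
\[
\|\Pi(X_E)-M\|\le\frac{\|S-M\|+\sigma(2K+Z)}{1-\eta}.
\]
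Here $X_E\in E$ is defined by $\langle X_E,h\rangle=\int h\,\dd X$, $h\in E$, and the
random variable $Z\ge0$ exceeds $u$ with probability at most $e^{-u^2/2}$.
\end{lemma}
{\bf Proof.} Let ${\cal A}$ be a maximal $K\sigma$-separated subset of $\MM$, and let
$E$ be its linear span. For $a\in{\cal A}$ put
\[
U_a=\Big\{x\in E:\ \langle x-a,a'-a\rangle\le\frac\eta2\|a'-a\|^2
\mbox{ for all }a'\in{\cal A}\Big\}.
\]
If $x\in U_a$ and $x'\in U_{a'}$, then
$\langle x'-x,a'-a\rangle\ge(1-\eta)\|a'-a\|^2$. So the map equal to $a$ on $U_a$ is
well defined and has the Lipschitz constant $(1-\eta)^{-1}$. By Kirszbraun's
theorem \cite{K34}, a Lipschitz map from a subset of a Euclidean space into a
Euclidean space extends to the whole space with the same constant. Let $\Pi$ be
such an extension.

We have $X_E=S_E+\sigma\xi_E$, where $S_E$ is the projection of $S$ on $E$ and
$\xi_E$ is a standard Gaussian vector in $E$. By the first condition of ${\cal F}$,
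\[
\Pb(a+\sigma\xi_E\notin U_a)\le\sum_{a'\ne a}e^{-\eta^2\|a'-a\|^2/(8\sigma^2)}
\le K_0\sum_{i\ge1}(i+1)^\nu e^{-\eta^2K^2i^2/8}\le\frac12
\]
if $K$ is large enough. Choose $a\in{\cal A}$ with $\|a-M\|\le K\sigma$, and put
$Z=\sigma^{-1}{\rm dist}(a+\sigma\xi_E,U_a)$. This is a $1$-Lipschitz function of
$\xi_E$ with median $0$, so it has the stated tail. Finally,
\[
(1-\eta)\|\Pi(X_E)-a\|\le{\rm dist}(X_E,U_a)\le\|S-a\|+\sigma Z,
\]
and the lemma follows from the triangle inequality. $\square$

McShane's formula $F(x)=\inf_{M\in\MM}[\vt(M)+\Lambda\varrho(x,M)]$ defines a function
equal to $\vt$ on $\MM$, with
\[
|F(x)-F(x')|\le\Lambda\varrho(x,x')\le\Lambda\left(d(x)+\|x-x'\|\right)^{\gamma-1}\|x-x'\|.
\]
Put $Y_j=F(\Pi(X_E))$, where $E$ and $\Pi$ correspond to $\sigma=\sigma_j$. This is a
locally Lipschitz function of $X_E$. We denote its gradient, which exists almost
everywhere, by $\nabla Y_j$. With $\Lambda_\eta=\Lambda(1-\eta)^{-\gamma}$, Lemma
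\ref{L5} gives, under $\Pb_{S,\sigma_j}$,
\begin{align}
\label{Yval}
|Y_j-\vt(M)|&\le\Lambda_\eta\left(\|S-M\|+\sigma_j(2K+Z)\right)^\gamma,\\
\label{Ygrad}
\|\nabla Y_j\|&\le\Lambda_\eta\left(\|S-M\|+\sigma_j(2K+Z)\right)^{\gamma-1}.
\end{align}
By \eqref{Yval}, the condition \eqref{base} holds for {\it every} $\lambda>0$,
provided that $A$ is large enough. The proof of Theorem \ref{T1} therefore
applies, with any $\lambda$ and $N$. The next lemma shows that the recursion does
not spoil the constant in \eqref{Ygrad}.

\begin{lemma}
\label{L6}
If $\lambda\le1$ is small enough and $N$ is large enough, then for all $S$
\[
\|I_S\|\le(1+2\eta)(\Lambda_\eta+\eta)\,d(S)^{\gamma-1}.
\]
\end{lemma}
{\bf Proof.} Write $d=d(S)$. If $d=0$, then $I_S=0$, so let $d>0$. Let $M$ be a
point of $\MM$ nearest to $S$, and let $l$ be as in Lemma \ref{L3}. Thus
$\sigma_l<\lambda d$. Put $U=(\Lambda_\eta+\eta)d^{\gamma-1}$. By \eqref{Ygrad},
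\[
\|\nabla Y_j\|\le U+V_j,\qquad V_j\ge0,\qquad\Ex V_j\le C_3\sigma_j^{\gamma-1},
\]
where $\Ex$ stands for $\Ex_{S,\sigma_j}$. The constants $C_3,C_4,C_5$ of this proof
do not depend on $\lambda$, $A$ or $N$.

Let $w_j=\chi(2^{-N}v_{j+1})$ and $\psi'_j=\psi'((Y_j-t_j)/R_j)\in[0,1]$. The bound
\eqref{Ygrad} allows us to differentiate \eqref{rec} under the expectation:
\[
\nabla t_{j+1}=(1-w_j\Ex\psi'_j)\nabla t_j+w_j\Ex[\psi'_j\nabla Y_j]+R_jp_j\nabla w_j.
\]
The first two terms form a convex combination of $\nabla t_j$ and of the values of
$\nabla Y_j$. Hence the excess $u_j=(\|\nabla t_j\|-U)_+$ satisfies $u_0=0$ and
\begin{equation}
\label{excess}
u_{j+1}\le(1-w_j\Ex\psi'_j)\,u_j+C_3\sigma_j^{\gamma-1}+2R_j\|\nabla w_j\|.
\end{equation}

For $j<l$, Lemma \ref{L3} gives $q_j\le\alpha$. It follows that $\phi'(q_j)=0$,
$\nabla v_{j+1}=0$, $w_j=1$, $\nabla w_j=0$ and $1-\Ex\psi'_j\le\alpha$. As
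$\alpha4^{\gamma-1}<1/2$, we obtain from \eqref{excess}
\[
u_l+C_3\sum_{j\ge l}\sigma_j^{\gamma-1}\le C_4\sigma_l^{\gamma-1}
\le C_4(\lambda d)^{\gamma-1}\le\eta U,
\]
where we have chosen $\lambda$ so that $C_4\lambda^{\gamma-1}\le\eta^2$.

The gradient $\nabla w_j$ vanishes unless $2^N<v_{j+1}<2^{N+1}$. The counter at
least doubles at each step, so this happens for at most one index $j_0\ge l$. If
there is no such index, then $u_j\le\eta U$ for all $j\ge l$ and we are done.
Otherwise, for $l\le j\le j_0$ we have $\|\nabla t_j\|\le2U$ and
$\Ex\|\nabla Y_j\|\le2U$. Put $b_j=R_j\|\nabla v_j\|$ and
$C_5=\sup|\phi'|\sup|\omega'|$. For these $j$,
\[
Bb_{j+1}=R_j\|\nabla v_{j+1}\|\le2b_j+C_5\left(\|\nabla t_j\|+\Ex\|\nabla Y_j\|\right)
\le2b_j+4C_5U.
\]
Since $b_l=0$ and $B\ge4$, induction gives $b_j\le2C_5U$. Therefore
\[
2R_{j_0}\|\nabla w_{j_0}\|\le2^{4-N}C_5\sup|\chi'|\;U\le\eta U
\]
if $N$ is large enough. Now \eqref{excess} gives $u_j\le2\eta U$ for all $j\ge l$.
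$\square$

We choose $\lambda$ and $N$ as in the lemma, and then $A$. By property (iii), the
root mean square error is at most $\eps\|I_S\|+C\eps^2(\eps+D)^{\gamma-2}$. If
$D/\eps$ exceeds a sufficiently large constant, the second term is at most
$\eta\eps D^{\gamma-1}\le\eta\eps\,d(S)^{\gamma-1}$. Otherwise it is
$O(\eps^\gamma)$. Thus \eqref{main} holds with the constant
$(1+2\eta)(\Lambda_\eta+\eta)+\eta$, which tends to $\Lambda$ as $\eta\to0$.
$\square$

{\bf Example 2.} The general change-point model of \cite{CKT18} is
$M(\vt,t)=h(t)$ for $t<\vt$ and $M(\vt,t)=g(t)$ for $t\ge\vt$. Let $h,g\in L_2$, let
$\vt$ range over a closed interval $\Theta$, and let $\delta=h-g$ be continuous and
different from zero on $\Theta$. Then
$\|M(\vt,\cdot)-M(\vt',\cdot)\|^2=|\int_\vt^{\vt'}\delta(t)^2\dd t|$. The conditions
${\cal F}$ hold with $\gamma=2$, and the exact price of misspecification is
\[
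\Lambda\,\eps\,d(S)=\frac{4\,\eps\,d(S)}{\min_\Theta\delta^2}.
\]
For $|\delta|=2$ this agrees with Example 1.

{\bf Remark 2.} Let $\tilde\vt_\eps$ be any estimator for which
$\eps^{-\gamma}(\tilde\vt_\eps-\vt(M))$ is bounded in probability uniformly on the
model, for instance the Bayesian estimator of a change-point. Use $\tilde\vt_\eps$
if $|\tilde\vt_\eps-\vt^*_\eps|\le K'\eps^\gamma$, and use $\vt^*_\eps$ otherwise. This
changes only the constant $C$ in \eqref{main}. For large $K'$ the new estimator
coincides with $\tilde\vt_\eps$ on the model with probability as close to $1$ as
desired.

\subsection{Independent observations}

Let now $X_1,\dots,X_n$ be independent with an arbitrary law $P$ on a measurable
space. The model $\MM$ is a set of laws, and
${\sf h}(P,Q)=(\int(\sqrt{\dd P}-\sqrt{\dd Q})^2)^{1/2}$ is the Hellinger distance.

\begin{theorem}
\label{T3}
Let $\gamma>1$ and $|\vt|\le A_0$ on $\MM$. Suppose that for every $n$ some
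estimator has error at most $A_0n^{-\gamma/2}$ with probability at least $3/4$ under
every law in $\MM$. Then the conclusions of Theorem \ref{T1} hold for all laws $P$,
with $\eps=n^{-1/2}$ and with ${\sf h}$ in place of the $L_2$ distance. The function
$I_S$ is replaced by a centred function $I_P\in L_2(P)$, and $\eps W(I_S)$ by
$n^{-1}\sum_iI_P(X_i)$.
\end{theorem}
{\bf Proof.} The proof of Theorem \ref{T1} uses the observation scheme only through
\eqref{base} and Lemma \ref{L1}. The level $\sigma_j$ now means $m_j=16^j$
observations. Let $Y_j$ be the median of $k$ estimates computed from disjoint
blocks of size $\lfloor m_j/k\rfloor$, with $Y_j=0$ if $m_j<k$. The total variation
distance between $P^m$ and $Q^m$ is at most $\sqrt m\,{\sf h}(P,Q)$. So \eqref{base}
holds with $A=A_0(2k)^{\gamma/2}$ and $\lambda=2/\alpha$.

Let $\hat\mu_j$ be the empirical law of $Y_j$ over all ordered subsamples of size
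$m_j$. For a function $f$ of $m\le n$ observations with $|f|\le1$, the average over
subsamples is a $U$-statistic. Hoeffding's inequality for such statistics
\cite{H63} bounds the probability of a deviation $s$ by
$2\exp(-\lfloor n/m\rfloor s^2/2)$. This gives \eqref{dev} with $\sigma=m^{-1/2}$.

The role of the gradient is played by
$h(x)=\sum_{i\le m}(\Ex[f\mid X_i=x]-\Ex f)$, which satisfies $\int h^2\dd P\le m$.
The linear term in the Hoeffding decomposition of the $U$-statistic is
$n^{-1}\sum_ih(X_i)$. The variance of its term of order $i$ is
$\binom mi/\binom ni\le(m/n)^i$ times that of the corresponding term of the
symmetrized $f$. This gives \eqref{lin}. Taking \eqref{grad} as the definition of
$\nabla z_l$, we can repeat the rest of the proof without change. $\square$

For example, the theorem applies with $\gamma=2$ to the endpoint $\vt\in[1,2]$ of the
uniform law on $[0,\vt]$.

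\subsection{Discussion}

The slow rates of \cite{CKT18} and \cite{CDK18} are not forced by the use of a
singular model. They come with the likelihood and its target. Under the
conditions ${\cal F}$, the unavoidable loss is the term $\Lambda\eps d^{\gamma-1}$.

The change of target is essential, since Example 1 shows that the
Kullback--Leibler minimizer need not be continuous. The extension $\vt^*$ is not
unique. By property (i) it differs from the parameter of a nearest point of the
model by $O(d^\gamma)$. In the change-point and cusp models this is also the order
of the ambiguity left by the statement that $S$ lies within distance $d$ of some
model signal. The bound \eqref{main} therefore describes how reproducibly one
fixed characteristic of the real signal can be measured. It does not remove that
ambiguity.

Three questions remain open. For $\gamma\ne2$ the constant $\Lambda$ is determined
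by \eqref{Lam}, but Proposition \ref{P2} evaluates it only up to a factor smaller
than $e$; a closed formula for cusps would be of interest. For independent
observations we have obtained the upper bound on the rate but not the exact
constant. Finally, the general construction was not designed for computation,
and it would be useful to find estimators as simple as that of Example 1 for
other singularities.

\end{document}
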